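\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title[Compressive inverse scattering beyond the ballistic depth]{Compressive Inverse Scattering Beyond the Ballistic Depth. Multi-Shot SISO Measurements with Random Lattice Scatterers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Imaging from random single-input-single-output (SISO) far-field measurements at one frequency is analyzed with all orders of multiple scattering retained. The target consists of about $s$ identical point scatterers of known strength and density, placed at random on a planar lattice of $m$ sites with spacing below half a wavelength. It is $b$ mean free paths thick, and $\eta\in(0,1]$ is the ratio of absorption to scattering.

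Let $\kappa=\max\{b,1/\eta,\log m,e^{b\sqrt\eta}\}$ be at most a small power of $m$. A polynomial-time algorithm is shown to recover every scatterer, with high probability, from $\kappa^Cs$ noisy shots in a fixed aperture on one side of the target. For $\eta=b^{-2}$ the thickness may thus be a power of $m$, and the cost is polynomial in $b$ although the ballistic wave decays exponentially in $b$. The algorithm peels the target row by row, focusing diffuse waves through the rows already found.

At the noise level that the algorithm tolerates, a factor $\min\{e^{cb\sqrt\eta},m^c\}$ in the number of shots is shown to be necessary, up to powers of $b$ and $\eta$. Lossless scatterers are also covered, provided that their resonance can be detuned from shot to shot.
\end{abstract}

\maketitle

\section{Introduction}

Let the plane wave $e_d(x)=e^{i\omega d\cdot x}$, with $d$ on the unit circle $\mathbb S$, fall on point scatterers of strength $t$ occupying a finite set $S\subset\mathbb R^2$. The exciting fields solve the Foldy--Lax equation \cite{Fol}
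\begin{equation}\label{FL}
\psi_x=e_d(x)+t\sum_{y\in S\setminus\{x\}}G(x-y)\psi_y,\qquad G(x)=iH_0^{(1)}(\omega|x|).
\end{equation}
Up to a constant, the scattering amplitude in the direction $-d'$ is
\begin{equation}\label{amp}
A(d',d)=t\sum_{x\in S}\psi_x\,e_{d'}(x).
\end{equation}
A SISO shot records one value of $A$. We ask how many shots are needed to find $S$.

Under the Born approximation, Fannjiang \cite{F2} designed SISO schemes that turn this question into one about random Fourier matrices. That paper ends with the problem of treating multi-shot measurements without the Born approximation. The one-shot method of \cite{F1} does allow multiple scattering, with stability proved for weak or widely separated scatterers. The guarantees in \cite{APS,GLS} need the linearization error to be small. Subspace methods \cite{FN} accept the full model \eqref{FL}, but the far-field patterns of the individual scatterers must be stably independent. For analytic models that are determined by complete data, linearly many random samples give uniqueness \cite{APSS}, without a stability bound or an algorithm.

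These results do not give stable recovery of an \emph{opaque} target. If a cloud is $b\gg1$ mean free paths thick, its scatterers outnumber the significant degrees of freedom of a far-field pattern by a factor of order $b$. The unscattered, or ballistic, wave reaches its center with an intensity exponentially small in $b$. Experiments have extended the imaging depth by filtering the reflection matrix \cite{Bad}, by correcting for shallow layers first \cite{Lee}, and by fitting forward-scattering phase plates \cite{Kang}.

We prove that, for random lattice targets, the exponential loss can be avoided. With weak absorption, all scatterers are recovered at a cost per scatterer that is polynomial in $b$ and the logarithm of the grid size, even when $b$ is a small power of the grid size. Exponential loss sets in only at the diffusive absorption length, and there it is unavoidable.

The idea is as follows. Once the top rows of the target are known, we replace the remaining rows by Foldy's effective medium. In this hybrid medium we compute incident waves that focus on the next row, as in time reversal \cite{DRF}. These waves reach the row by diffusion, so they lose only a power of $b$. The unknown scatterers, apart from a bounded number near the foci, perturb the resulting statistic by a negative power of the grid size. The next row can therefore be decided \emph{exactly}, and errors do not accumulate. The moving front resembles the decoding wave of spatially coupled compressed sensing \cite{Krz}.

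The forward estimates concern the regime of quantum diffusion \cite{ESY,BDH}. From \cite{BDH} we take the idea of combining the Ward identity with bounds of Tomas--Stein type to obtain concentration. The interpolation in Section \ref{sec:flow} is a jump-process version of the method of characteristics in random matrix theory \cite{SW}.

Section \ref{sec:main} states the results. Sections \ref{sec:energy} and \ref{sec:eff} give a priori bounds and describe the effective medium. Section \ref{sec:flow} compares the effective medium with the random one, and Section \ref{sec:vis} shows that the next row is visible. The algorithm is analyzed in Section \ref{sec:alg} and the lower bound is proved in Section \ref{sec:low}. We conclude in Section \ref{sec:con}.

\section{Random point scatterers}\label{sec:main}

Let $\cL=\{1,\dots,L\}^2$ and $m=L^2$, and fix $0<\omega<\pi$. Each site belongs to $S$ independently with probability $p$, and $s=pm$ is the mean sparsity. The strength is given by
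\[
1/t=\alpha-i(1+\eta),\qquad 0<\eta\le1,
\]
with $\alpha\in\mathbb R$ fixed. Thus $\im t=(1+\eta)|t|^2$, and $\eta$ is the ratio of absorbed to scattered power. The case $\alpha=0$ is that of resonant scatterers. The inverse mean free path and the optical thickness are
\[
\mu=4p\,\im t/\omega,\qquad b=\mu L.
\]
We assume $b\ge1$. Note that $s$ is comparable to $bL$.

\medskip
\noindent{\bf Measurement scheme.}
Let $\sigma$ be normalized arc length on $\mathbb S$. The pairs $(d'_l,d_l)$, $l=1,\dots,n$, are independent of each other and of $S$, with a bounded density $f$ relative to $\sigma\times\sigma$. We assume that $f$ is bounded below on $I_1\times I_2$, where $I_1,I_2$ are closed arcs of positive length consisting of directions that point into the open lower half plane. After shrinking the arcs we may assume that they avoid the vertical direction. The data are
\[
Y_l=A(d'_l,d_l)+\xi_l+E_l .
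\]
The noise variables $\xi_l$ are centered and independent of each other, of $S$ and of the directions, with $\mathbb E|\xi_l|^2\le L$. The error $E\in\mathbb C^n$ is arbitrary.

Scheme II of \cite{F2} with $1\le\gamma<\sqrt2$ is an example. There $\omega=\gamma\pi/\sqrt2$ and $\omega(d+d')$ is uniform on $[-\pi,\pi]^2$. One takes short arcs around $(\pm\sqrt3/2,-1/2)$, in the order that the scheme prescribes.

\medskip
The positive constants $c,C$ below depend only on $\omega,\alpha,f,I_1,I_2$, and $m\ge C$ throughout. Let $\kappa$ be any number with
\begin{equation}\label{kap}
\max\{b,\,1/\eta,\,\log m\}\le\kappa\le m^c .
\end{equation}

\begin{theorem}\label{thm1}
Suppose that \eqref{kap} holds and that
\begin{equation}\label{abs}
b\sqrt\eta\le\log\kappa .
\end{equation}
Let $n\ge\kappa^Cs$ and $\|E\|_2\le\kappa^{-C}\sqrt n$. Then the algorithm of Section \ref{sec:alg}, given the data, the scheme and the parameters $\omega,t,p$, returns $S$ with probability at least $1-1/m$. Its number of arithmetic operations is polynomial in $m$ and $n$.
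\end{theorem}

For example, if $\eta=b^{-2}$, then $(b\log m)^Cs$ shots suffice for every thickness up to a fixed power of $m$. The next result explains condition \eqref{abs}.

\begin{theorem}\label{thm2}
Suppose that \eqref{kap} holds, that $E=0$, and that the $\xi_l$ are circular complex Gaussians of variance $L$. Any estimator that returns $S$ with probability at least $3/4$ needs
\[
n\ge c\,\frac{\eta^2}{b}\,s\,\min\{e^{cb\sqrt\eta},\,m^c\}.
\]
\end{theorem}

Hence, at this noise level and when $b$ and $1/\eta$ are $m^{o(1)}$, recovery from $s^{1+o(1)}$ shots is possible if and only if $b\sqrt\eta=o(\log m)$.

The small absorption that Theorem \ref{thm1} needs can be simulated by detuning.

\begin{corollary}\label{cor}
Let $\eta=0$ and $2\le b\le m^c$. Suppose that in the $l$-th shot all scatterers have $1/t=\alpha+b^{-2}\zeta_l-i$, where the $\zeta_l$ are independent standard Cauchy variables and $\omega$ is unchanged. Then the conclusion of Theorem \ref{thm1} holds if $n\ge(b\log m)^Cs$ and $\|E\|_2\le(b\log m)^{-C}\sqrt n$.
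\end{corollary}

This is the usual idealization of a resonance so narrow that scanning it does not affect propagation across the target.

\section{Energy estimates}\label{sec:energy}

From now on \eqref{kap} is assumed. We write $X\lesssim Y$ or $X=\cO(Y)$ when $|X|\le\kappa^CY$. The exponent $c$ in \eqref{kap} is chosen last, so each of the finitely many factors $\kappa^C$ is smaller than any fixed power of $L$ with which it is compared. We have $L^{-1}\lesssim p\lesssim L^{-1}$. Put
\[
\theta=L^{-1/10000}.
\]

Let $g$ be the $\cL\times\cL$ matrix with entries $g(x-y)$, where $g(x)=G(x)$ for $x\ne0$ and $g(0)=i$. Then $|g(x)|\le C\langle x\rangle^{-1/2}$, where $\langle x\rangle=1+|x|$, and
\[
\im g=[J_0(\omega|x-y|)]=\cE\cE^*,\qquad \cE\phi=\int e_d\,\phi(d)\,d\sigma(d).
\]
Set $v=1/(\alpha-i\eta)$, so that $1/v=1/t+i$. A \emph{medium} is a potential $V=v\one_{S'}+pt\chi$ on $\cL$ with $S'\subset S$ and $0\le\chi\le1$. It satisfies $\im V\ge c\eta|V|$. An incident field $u^{\rm i}$ produces the total field $u=u^{\rm i}+gVu$. For $V=v\one_S$ this is \eqref{FL}, with $t\psi_x=vu(x)$. Pairing the equation with $Vu$ gives
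\begin{equation}\label{energy}
\sum\im V\,|u|^2+\|\cE^*Vu\|^2=-\im\,(Vu)^*u^{\rm i}.
\end{equation}
In particular $I-gV$ is invertible.

Let $u_z(d)$ be the total field at $z$ for the incident wave $e_d$, and let $A_V(d',d)=\sum_ze_{d'}(z)V(z)u_z(d)$. We regard $u_z$ as an element of $L^2(\sigma)$ and write $u_q=\sum q_zu_z$ for $q\in\mathbb C^{\cL}$. A \emph{probe} is either a site or a \emph{beam} $\phi\in L^2(\sigma)$. Define a symmetric function $\cG=\cG_V$ of two probes by
\[
\cG(y,z)=\big((I-gV)^{-1}g\big)_{yz},\qquad \cG(\phi,z)=\int\phi\,u_z\,d\sigma,\qquad
\cG(\phi,\phi')=\iint A_V\,\phi\,\phi'\,d\sigma\,d\sigma .
\]
The resolvent identity states that, for all probes $a,a'$,
\begin{equation}\label{res}
\cG_{V'}(a,a')-\cG_V(a,a')=\sum_z\cG_{V'}(a,z)\,(V'-V)(z)\,\cG_V(z,a').
\end{equation}
Pairing $\cG q=g(q+V\cG q)$ with $q+V\cG q$ gives the Ward identity
\begin{equation}\label{ward}
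\im q^*\cG q=\|u_q\|^2+\sum\im V\,|\cG q|^2 .
\end{equation}
By \eqref{res}, inserting scatterers on a set $X$ gives
\begin{equation}\label{ins}
\cG_{V+v\one_X}(a,a')=\cG_V(a,a')+\sum_{y,z\in X}\cG_V(a,y)\,T^X_{yz}\,\cG_V(z,a'),
\end{equation}
where $T^X=(v^{-1}-\cG_V|_{X\times X})^{-1}$. By \eqref{ward},
\begin{equation}\label{TX}
\im T^X\succeq\eta\,(T^X)^*T^X,\qquad \|T^X\|\le1/\eta .
\end{equation}
Since $a'$ may be any beam, \eqref{res} and \eqref{ins} also describe the change of $u_a$.

We call a function $F$ on $\cL$ \emph{tame} if $\|F\|_2\lesssim L^{1/2}$ and $\|F\|_{10}\lesssim1$. By H\"older's inequality, tame functions $F,F'$ satisfy
\begin{equation}\label{tame}
\#\{|F|>\theta\}\lesssim\theta^{-10},\qquad p\sum|FF'|^2\lesssim L^{-1/4},\qquad p\sum_Z|FF'|\lesssim p|Z|^{4/5}\le\theta ,
\end{equation}
where $Z$ is any set with $|Z|\lesssim L^{21/20}$.

\begin{lemma}\label{apriori}
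With probability at least $1-L^{-50}$, we have $|S|\lesssim L$ and the following hold in every medium.
\begin{itemize}
\item[(a)] $\|\cG\|_{2\to2}\lesssim L$ and $\|\cG\|_{2\to10}\lesssim L^{1/2}$.
\item[(b)] $\cG(a,\cdot)$ is tame if $a$ is a site or a beam of norm $\lesssim1$.
\item[(c)] $\|u_z\|\lesssim1$ and $\int|A_V(d',d)|^2d\sigma(d')\le\im A_V(-d,d)\lesssim L$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $\langle x\rangle^{-1/2}\in\ell^5(\mathbb Z^2)$, Young's inequality shows that a matrix with entries at most $\langle x-y\rangle^{-1/2}$ is bounded from $\ell^{10/9}$ to $\ell^{10}$. Hence $\|\cE\|_{2\to10}\le C$, uniformly for frequencies near $\omega$.

The matrix $g$ is a compression of convolution with $g(x)\chi_0(x/L)$, for a fixed smooth cutoff $\chi_0$. The Fourier transform of $G$ is $4/(|k|^2-\omega^2-i0)$. Split it into a part supported near $|k|=\omega$ and a remainder, whose kernel decays rapidly. Poisson summation then bounds the symbol of the convolution by $C(L^{-1}+||k|-\omega|)^{-1}$ on $[-\pi,\pi]^2$. So $\|\cE\|_{2\to2}^2\le\|g\|_{2\to2}\le CL$. Integrating the square of the symbol bound over circles, and using the bound on $\cE$ for each circle, gives $\|g\|_{2\to10}^2\le CL$.

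Let $\varrho=\one_S+p$. We claim that, with the stated probability,
\begin{equation}\label{free}
\|g\varrho^{1/2}\|_{2\to2}\lesssim L^{1/2},\qquad \|g\varrho^{1/2}\|_{2\to10}\lesssim1 .
\end{equation}
The matrix Chernoff bound \cite{Tro} states that independent positive semidefinite $m\times m$ matrices $X_j$ of norm at most $\beta$ satisfy $\mathbb P(\|\sum X_j\|\ge\lambda)\le m2^{-\lambda/\beta}$ for $\lambda\ge2e\|\sum\mathbb EX_j\|$. Applied to $g\one_Sg^*$ with $\beta=CL$, it gives the first claim. The $(y,z)$ entry of $g(\one_S-p)g^*$ is a sum of independent centered terms of size at most $C\langle y-z\rangle^{-1/2}$, with total variance at most $Cp\log L\lesssim\langle y-z\rangle^{-1}$. By Bernstein's inequality it is $\cO(\langle y-z\rangle^{-1/2})$. Young's inequality and $p\|g\|_{2\to10}^2\lesssim1$ give the second claim. Bernstein's inequality also bounds $|S|$.

Now $|V|\lesssim\varrho$, and \eqref{energy} gives $\||V|^{1/2}u\|_2\lesssim\|\varrho^{1/2}u^{\rm i}\|_2$. For $u^{\rm i}=gq$ the right side is $\cO(L^{1/2}\|q\|_2)$, and for $q=\delta_a$ it is $\cO(1)$, by \eqref{free} and duality. For $u^{\rm i}=\cE\phi$, \eqref{energy} gives $\sum\im V|u|^2\le\|\phi\|^2$ directly. Substituting in $u=u^{\rm i}+gVu$ and using \eqref{free} proves (a) and (b). Part (c) follows from \eqref{ward} and from \eqref{energy} with $u^{\rm i}=e_d$.
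\end{proof}

\section{The effective medium}\label{sec:eff}

Let $\cR\subset\cL$ be a rectangle of sites, identified with the union of the unit squares centered at them. For a segment or ray $\ell$ put
\[
w(\ell)=\exp\big(2ipt\,|\ell\cap\cR|/\omega\big),\qquad\text{so that}\qquad|w(\ell)|^2=e^{-\mu|\ell\cap\cR|}.
\]

\begin{lemma}\label{wkb}
In the medium $W=pt\one_{\cR}$, for every $y\in\cL$,
\begin{gather*}
\|\cG(y,\cdot)-g(\cdot-y)\,w([y,\cdot])\|_2\lesssim L^{1/2-1/40},\qquad |\cG(y,y)-i|\lesssim L^{-1/40},\\
\|u_y(d)-e_d(y)\,w(y-\mathbb R_+d)\|_{L^2(\sigma)}\lesssim L^{-1/40}.
\end{gather*}
\end{lemma}

\begin{proof}
Move the origin to $y$ and let $R=L^{9/10}$. Let $Z$ be the set of points within $2R$ of the origin or of $\partial\cR$. Choose $W_1=pt\chi$ equal to $W$ off $Z$, where $0\le\chi\le1$ is supported in $\cR\cap\{|x|\ge R\}$ and $|\partial^j\chi|\le C_jR^{-j}$. On $\mathbb R^2$ set
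\[
w_1(x)=\exp\Big(\frac{2i}{\omega}\int_{[0,x]}W_1\Big),\qquad F=Gw_1 .
\]
Then $|w_1|\le1$ and $|\partial^jw_1|\le C_j(b/R)^j$. Also $w_1=1$ for $|x|\le R$, and $w_1$ is constant along rays for $|x|\ge2L$. Since $(\Delta+\omega^2)G=-4\delta$ and $|\partial_rG-i\omega G|\le Cr^{-3/2}$,
\[
(\Delta+\omega^2)F=-4(\delta+W_1F+\Xi),\qquad|\Xi(x)|\lesssim L^{1/5}|x|^{-5/2}\one_{|x|\ge R}.
\]
As $F$ is outgoing, Green's formula and a comparison of far fields give
\[
F=G+G*(W_1F+\Xi),\qquad w_1(-2Ld)=1+\int e_d\,(W_1F+\Xi).
\]
Here $|G*\Xi|\lesssim L^{-7/10}$ and $\|\Xi\|_{L^1}\lesssim L^{-1/4}$.

We next replace $\int G(x-z)(W_1F)(z)\,dz$ by a lattice sum. We have $|W_1F|\lesssim L^{-1}R^{-1/2}$, so a smooth cutoff to $|z-x|\le2L^{1/3}$ contributes $\cO(L^{-19/20})$ to both the sum and the integral. The rest has the phase $\omega|x-z|+\omega|z|$, whose gradient is at most $2\omega<2\pi$. Each derivative of this gradient or of the amplitude gains a factor $L^{-1/3}$. Repeated integration by parts shows that the nonzero terms in the Poisson summation formula total $\cO(L^{-1})$. The same argument applies to $\int e_dW_1F$. With $F(0)=i$, we obtain on the lattice
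\begin{equation}\label{lat}
F=g\delta_0+gW_1F+\cO(L^{-7/10}),\qquad w_1(-2Ld)=1+\sum e_dW_1F+\cO(L^{-1/4}).
\end{equation}

Since $\|\one_ZF\|_2^2\le CR\log L$, it follows that $\|(I-gW)F-g\delta_0\|_2\lesssim R^{1/2}$. The matrix $(I-gW)^{-1}=I+\cG W$ has norm $\cO(1)$ by Lemma \ref{apriori}, which is deterministic for this medium. Hence
\[
\|\cG\delta_0-F\|_2\lesssim R^{1/2},\qquad\|W\cG\delta_0-W_1F\|_2\lesssim R^{1/2}/L .
\]
Compare \eqref{lat} with $\cG(0,0)=i+(gW\cG\delta_0)(0)$ and $u_0(d)=1+\sum e_dW\cG\delta_0$. The rows of $g$ and the operator $\cE$ have norm at most $CL^{1/2}$, so the three estimates follow with $w_1$ in place of $w$.

Finally, a ray from the origin whose angle with both axes is at least $L^{-1/20}$ meets $Z$ in length at most $CRL^{1/20}$. On such a ray $|w_1-w|\lesssim L^{-1/20}$. The remaining directions have measure at most $CL^{-1/20}$, which accounts for the stated errors.
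\end{proof}

\section{From the effective medium to the scatterers}\label{sec:flow}

Let $\cD\subset\cL$ and condition on $S\setminus\cD$. We are given a medium $V_0$ equal to $pt$ on $\cD$, a set $B$ with $|B|\le L^{1/2}$, and at most $2m$ beams of norm $\lesssim1$. All of these may depend on $S\setminus\cD$. In this section a probe is a site or one of these beams.

Take independent times $\tau_y$, uniform on $[0,1/p]$, such that $S\cap\cD=\{y:\tau_y\le1\}$. For $0\le\tau\le1$ put
\[
V_\tau=V_0-\tau\,pt\,\one_{\cD}+v\,\one_{\{y\in\cD\setminus B:\ \tau_y\le\tau\}} .
\]
The effective medium in $\cD$ fades while the scatterers outside $B$ appear. We say that $y\in\cD\setminus B$ \emph{fires} at time $\tau_y$. Its firing rate is $p\pi_y$, where $\pi_y=1/(1-p\tau)$ for sites of $\cD\setminus B$ that have not yet fired and $\pi_y=0$ otherwise.

We stop the process if the scatterers present violate the conclusions of Lemma \ref{apriori}. This never happens when $S$ satisfies them. In this section, ``with high probability'' means outside the failure event of Lemma \ref{apriori} and a further event of probability at most $L^{-50}$.

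For an observable $\Phi(V_\tau,\tau)$, let $\Delta_y\Phi$ be the jump caused by a firing of $y$. Let $\mathfrak D\Phi=\partial_\tau\Phi+p\sum_y\pi_y\Delta_y\Phi$ be its drift, where $\partial_\tau$ is the derivative between firings. By \eqref{res} and \eqref{ins}, with $t_y=(v^{-1}-\cG(y,y))^{-1}$,
\begin{equation}\label{drift}
\begin{aligned}
\Delta_y\cG(a,a')&=t_y\,\cG(a,y)\cG(y,a'),\\
\mathfrak D\cG(a,a')&=p\sum_{y\in\cD}(\pi_yt_y-t)\,\cG(a,y)\cG(y,a').
\end{aligned}
\end{equation}
Note that $|t_y|\le1/\eta$ and $t_y-t=t\,t_y(\cG(y,y)-i)$.

A firing of $y$ \emph{touches} the probe $a$ if $a=y$ or if $|\cG(a,y)|>\theta$ just before the firing. By \eqref{tame}, each firing touches $\cO(\theta^{-10})$ sites. Also, firings that touch a given probe occur at a total rate of at most $L^{-1/2}$. So with high probability no probe is touched $120$ times. Call a time-ordered sequence of firings a \emph{chain} if each touches the site of the next. The set touched by a firing is known at the time of that firing. Hence the expected number of chains of length $120$ is at most $2s\,L^{-119/2}$, and with high probability there are none.

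We use the following form of Freedman's inequality \cite{vdG}. If a real martingale starts at zero, has jumps at most $\beta$ in modulus, and has predictable quadratic variation at most $\beta^2$, then its modulus ever exceeds $\lambda\beta$ with probability at most $2e^{-\lambda^2/(2+2\lambda)}$.

Suppose that $|\Delta_y\Phi|$ is bounded by a bounded number of products $|F(y)F'(y)|$ of tame functions. Suppose also that $\Delta_y\Phi=\cO(\theta)$ unless the firing touches one of at most two designated probes. By \eqref{tame}, the compensated sum of the non-touching jumps satisfies Freedman's inequality with $\beta\lesssim\theta$. The compensator of the touching jumps is $\cO(L^{-1/2})$. Thus, with high probability, for all $\tau$ and for polynomially many such observables at once,
\begin{equation}\label{ito}
\Phi_\tau=\Phi_0+\int_0^\tau\mathfrak D\Phi+\sum_{\text{touching firings up to }\tau}\Delta_y\Phi+\cO(\theta).
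\end{equation}

\subsection{The Green function}

Call a medium \emph{regular} if $\cG(z,z)=i+\cO(\theta)$ outside an exceptional set of $\cO(L^{21/20})$ sites. Call a probe $a$ \emph{shielded} if $\cG_0(a,y)=\cO(\theta)$ for all $y\in\cD\setminus B$. Here $\cG_\tau=\cG_{V_\tau}$.

\begin{proposition}\label{one}
Let $V_0$ be regular. With high probability, every $V_\tau$ is regular, and
\[
\cG_\tau(a,a')=\cG_0(a,a')+\cO(\theta)
\]
for every shielded probe $a$ and every probe $a'$.
\end{proposition}

\begin{proof}
Call a site \emph{normal} at time $\tau$ if it has not been touched and lies neither in $B$ nor in the exceptional set of $V_0$. Only $\cO(L^{21/20})$ sites are not normal. By \eqref{tame} they contribute $\cO(\theta)$ to the drift in \eqref{drift}.

On $\cD$ we have $\im V_\tau\ge(1-\tau)p\im t$. If $|\cG_\tau(z,z)|\le2$, then \eqref{ward} and Lemma \ref{apriori} give
\begin{equation}\label{key}
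p\sum_{y\in\cD}|\cG_\tau(z,y)|^2\le\Gamma(\tau):=\min\Big\{\frac C{1-\tau},\,\kappa^C\Big\},\qquad\int_0^1\Gamma\le C\log\kappa .
\end{equation}
This bound is what makes all losses polynomial in $b$.

Let $\epsilon(\tau)$ be the maximum of $|\cG_\tau(z,z)-i|$ over normal sites. While $\epsilon\le1/2$, normal sites $y$ have $|t_y|\le2$ and $|t_y-t|\le2\epsilon$. Apply \eqref{ito} to $\cG(z,z)$. Up to and including the first time that $\epsilon\ge1/2$,
\[
\epsilon(\tau)\le\cO(\theta)+C\int_0^\tau\Gamma\epsilon .
\]
Gronwall's inequality gives $\epsilon\lesssim\theta$, so that time never comes. This proves regularity. It also gives, for all tame $F,F'$,
\begin{equation}\label{small}
p\sum_{y\in\cD}\Big(|\pi_yt_y-t|+\big|\pi_y|t_y|^2-|t|^2\big|\Big)\,|F(y)F'(y)|\lesssim\theta .
\end{equation}

Now fix a shielded probe $a$ and let $X_\tau(a')=|\cG_\tau(a,a')-\cG_0(a,a')|$. Apply \eqref{ito} with $a'$ as the only designated probe. By \eqref{small},
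\[
X_\tau(a')\lesssim\theta+\sum_{y\text{ touches }a',\ \tau_y\le\tau}\big(\theta+X_{\tau_y-}(y)\big).
\]
Each such sum has fewer than $120$ terms. Iterating the inequality follows chains backward in time, so it ends within $120$ steps. Therefore $X_\tau(a')\lesssim\theta$.
\end{proof}

\subsection{The intensity}

Now let $V_0=pt$ on all of $\cL$. This medium is regular by Lemma \ref{wkb}. Let $I$ be an arc or the whole circle, and write $\|\cdot\|_I$ for the norm of $L^2(I,\sigma)$. With $\cR=\cL$, define
\[
H(z)=\int_I|w(z-\mathbb R_+d)|^2d\sigma,\qquad P(y)=p|t|^2|g(y)|^2e^{-\mu|y|},\qquad P_{\cD}h(z)=\sum_{y\in\cD}P(y-z)h(y).
\]
The equation $h=H+P_{\cD}h$ is the integral equation of radiative transfer. For a deterministic function $h$ on $\cD$ with $0\le h\lesssim1$, and for sites $a,a'$, put
\[
M_\tau(a,a')=\int_Iu_a\overline{u_{a'}}\,d\sigma+(1-\tau)p|t|^2\sum_{z\in\cD}h(z)\,\cG_\tau(a,z)\overline{\cG_\tau(a',z)},
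\]
and let $M_\tau(q)=\sum q_a\overline{q_{a'}}M_\tau(a,a')$. To control the concentration of $u_a$ on small sets of directions, we also put
\[
N_a=\int\varphi(u_a)\,d\sigma,\qquad\varphi(u)=\frac{|u|^4}{1+\theta|u|^2}.
\]

\begin{proposition}\label{two}
With high probability the following hold at time $\tau=1$.
\begin{itemize}
\item[(a)] If $h\le H+P_{\cD}h$ on $\cD$, then $\|u_q\|_I^2\ge M_0(q)-\cO(\theta)\|q\|_2^2$ for every $q$ supported on at most $200$ shielded sites.
\item[(b)] If $h\ge H+P_{\cD}h$ on $\cD$, then $\|u_z\|_I^2\le h(z)+\cO(\theta)$ at all normal sites $z\in\cD$.
\item[(c)] $N_a\lesssim1$ at all shielded sites $a$.
\end{itemize}
\end{proposition}

\begin{proof}
By \eqref{ins},
\[
\Delta_yM(a,a')=t_y\cG(a,y)M(y,a')+\overline{t_y\cG(a',y)}M(a,y)+|t_y|^2\cG(a,y)\overline{\cG(a',y)}M(y,y).
\]
The function $M(\cdot,a)$ is the sum of the field of the beam $\one_I\overline{u_a}$ and a field $\cG q$ with $\|q\|_2\lesssim L^{-1/2}$. It is tame by Lemma \ref{apriori}, so \eqref{ito} applies with the designated probes $a,a'$. The sum over touching firings is empty for normal sites. For shielded sites it is $\cO(\theta)$ by Proposition \ref{one}. By \eqref{res}, \eqref{tame} and \eqref{small},
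\begin{equation}\label{dM}
\mathfrak DM(a,a')=p|t|^2\sum_{y\in\cD\text{ normal}}\cG(a,y)\overline{\cG(a',y)}\,\big(M(y,y)-h(y)\big)+\cO(\theta).
\end{equation}
Lemma \ref{wkb} gives $M_0(z,z)=H(z)+P_{\cD}h(z)+\cO(\theta)$.

In case (a), let $\epsilon(\tau)$ be the maximum of $(h(z)-M_\tau(z,z))_+$ over normal $z\in\cD$. By \eqref{key} and \eqref{dM}, $\epsilon(\tau)\le\cO(\theta)+\int_0^\tau\Gamma\epsilon$, so $\epsilon\lesssim\theta$. Then \eqref{dM} gives $\mathfrak DM(q)\ge-\cO(\theta)\|q\|_2^2$. Since $M_1(q)=\|u_q\|_I^2$, part (a) follows. The same Gronwall argument for $(M_\tau(z,z)-h(z))_+$ proves (b).

For (c), note that $|\nabla\varphi(u)|\le C|u|/\theta$ and $|\nabla^2\varphi(u)|\le C\min\{|u|^2,1/\theta\}$. A firing of $y$ replaces $u_a$ by $u_a+\beta u_y$, where $\beta=t_y\cG(a,y)$. Taylor's formula gives
\[
\Delta_yN_a=\operatorname{Re}\big(\beta F(y)\big)+R_y,\qquad F(y)=\int\overline{\nabla\varphi(u_a)}\,u_y\,d\sigma .
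\]
Here $\theta F$ is tame and $|R_y|\lesssim|\beta|^2/\theta$. If $|\beta|\le2$, then also $|R_y|\le C|\beta|^2(N_a+N_y)$. Thus \eqref{ito} applies to $\theta N_a$. In the drift of $N_a$, the first-order terms total $\cO(1)$ by \eqref{small}. By \eqref{tame}, so do the remainders from sites $y$ that are not normal or have $|\cG(a,y)|>1$. Lemma \ref{wkb} gives $N_a\lesssim1$ at time zero. For normal or shielded $a$ we have $|\cG_\tau(a,a)|\le2$, and so
\[
N_a(\tau)\le\cO(1)+C\int_0^\tau\Gamma\cdot\Big(N_a+\max_{y\text{ normal}}N_y\Big).
\]
Take the maximum over these $a$ and apply Gronwall's inequality.
\end{proof}

\section{Diffuse illumination of the next row}\label{sec:vis}

In this section \eqref{abs} is assumed and $I$ is $I_1$ or $I_2$. Fix $1\le r\le L$ and divide $\cL$ into the known part $\cK=\{z_2>r\}$ and the unknown part $\cU=\{z_2\le r\}$. The \emph{hybrid medium} is
\[
V^r=v\one_{S\cap\cK}+pt\one_{\cU}.
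\]
The Hankel asymptotics give, up to a relative error $C/|y|$,
\begin{equation}\label{kernel}
P(y)\approx\frac1{1+\eta}\cdot\frac{\mu e^{-\mu|y|}}{2\pi|y|}.
\end{equation}
The second factor is a probability density on $\mathbb R^2$.

\begin{lemma}\label{sub}
There is a function $h$ on $\cK$ with $1\lesssim h\le C$ and $h\le H+P_{\cK}h$.
\end{lemma}

\begin{proof}
Let $\rho=2\mu^{-1}\log\kappa$. Call $z\in\cK$ \emph{shallow} if $L-z_2\le4\rho$, and \emph{deep} otherwise. For $d\in I$ the ray $z-\mathbb R_+d$ points upward, so $H\gtrsim1$ at shallow sites. If all sites are shallow, a constant $h$ will do. Otherwise $\rho<L/4$. By \eqref{kernel},
\[
\sum_{|y|\le\rho}P(y)\ge1-\eta-2b^{-2},\qquad\sum_{|y|\le\rho}P(y)y_1^2=\sum_{|y|\le\rho}P(y)y_2^2\ge c\mu^{-2}.
\]
Put $k_1=\pi/(L+1)$ and $k_2=C_1\mu(\sqrt\eta+1/b)$. Let
\[
h_0(z)=\sin(k_1z_1)\,\sinh\big(k_2(z_2-r)\big)
\]
on $\cK$, and let $h_0=0$ elsewhere. Within distance $\rho$ beyond the lateral and lower sides of $\cK$, extension by zero only increases the corresponding factor. Averaging over the four points $(\pm y_1,\pm y_2)$ therefore gives, at deep sites,
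\begin{align*}
P_{\cK}h_0(z)&\ge h_0(z)\sum_{|y|\le\rho}P(y)\cos(k_1y_1)\cosh(k_2y_2)\\
&\ge h_0(z)\sum_{|y|\le\rho}P(y)\Big(1-\frac{k_1^2y_1^2}2+\frac{k_2^2y_2^2}4\Big)\ge h_0(z),
\end{align*}
if $C_1$ is large. By \eqref{abs}, $h_0\le e^{C_1(b\sqrt\eta+1)}\lesssim1$. So a multiple $h_1=\kappa^{-C}h_0$ satisfies $h_1\le1$ everywhere and $h_1\le H$ at shallow sites. Hence $h:=H+P_{\cK}h_1$ satisfies $h_1\le h\le C$, and consequently $h\le H+P_{\cK}h$.

At shallow sites $h\ge H\gtrsim1$. Within distance $3/\mu$ of any deep site there is a square of side $1/\mu$ in $\cK$ that stays at distance at least $1/\mu$ from the lateral and lower sides. On that square $h_0\ge c/b^2$. Thus $h\gtrsim1$ at deep sites too.
\end{proof}

\begin{lemma}\label{initial}
Take $\cD=\cK$ and $h$ as in Lemma \ref{sub}. If $x$ lies in row $r$ and $q$ is supported on at most $200$ sites of $\cL$, then
\begin{equation}\label{M0}
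M_0(q)\ge\kappa^{-C}|q_x|^2-\cO(\theta)\|q\|_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
We first show that $\|\sum q_ze_d(z)\|_I^2\ge c\|q\|_2^2$ for all $q$ supported on at most $200$ points of $\mathbb Z^2$. Otherwise there is a sequence of unit vectors $q$ along which the left side tends to zero. Pass to a subsequence on which the coefficients converge and each difference of two support points is constant or tends to infinity. By van der Corput's lemma, the cross terms with diverging differences vanish. We obtain a nontrivial sum $\sum q_ze_d(z)$ that vanishes on $I$, hence on $\mathbb S$. By Rellich's lemma $\sum q_zG(\cdot-z)$ then vanishes, which its singularities forbid.

Let $u_q$ and $u'_q$ refer to the media $pt\one_{\cL}$ and $pt\one_{\cU}$. By \eqref{res},
\[
u_q-u_q'=pt\sum_{y\in\cK}(\cG_0q)(y)\,u'_y .
\]
By duality, Lemma \ref{apriori}(b) gives $\|\sum\beta_yu'_y\|\lesssim L^{1/2}\|\beta\|_2$. Since $h\gtrsim1$, we conclude that $\|u'_q\|_I^2\lesssim M_0(q)$.

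Apply Lemma \ref{wkb} with $\cR=\cU$. It gives $u'_q=\sum q_ze_d(z)w(z-\mathbb R_+d)$ up to an error of norm $\cO(\theta)\|q\|_2$. Join support points whose distance is at most $L^{1/2}$, and let $Q$ be the component of $x$. For $z\in Q$ and $d\in I$ the ray meets $\cU$ in length at most $CL^{1/2}$, so $w=1+\cO(L^{-1/2})$. For the other points, $w$ has total variation $\cO(1)$ on $I$. Van der Corput's lemma bounds their cross terms with $Q$ by $\cO(L^{-1/4})\|q\|_2^2$. The first paragraph, applied on $Q$, gives $\|u'_q\|_I^2\ge c|q_x|^2-\cO(\theta)\|q\|_2^2$.
\end{proof}

\begin{proposition}\label{vis}
With probability at least $1-L^{-5}$, the following hold for every $r$. The medium $V^r$ is regular, and in it $N_a\lesssim1$ for all $a\in\cU$. For $\nu=1,2$, every $x$ in row $r$, and every $q$ supported on at most $20$ sites of $\cU$,
\begin{equation}\label{visible}
\|u_q\|_{I_\nu}^2\ge\kappa^{-C}|q_x|^2-\cO(\theta)\|q\|_2^2 .
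\end{equation}
\end{proposition}

\begin{proof}
Use Section \ref{sec:flow} with $V_0=pt\one_{\cL}$ and $\cD=\cK$. The choice $B=\emptyset$ gives regularity.

Fix $Q_0\subset\cU$ with $|Q_0|\le20$. Let $Q_{j+1}$ consist of $Q_j$ and all $y$ with $|\cG_0(a,y)|>\theta$ for some $a\in Q_j$. These sets are deterministic, and $|Q_{130}|\le\kappa^C\theta^{-1300}\le L^{1/2}$. Since $p\le L^{-9/10}$, the set $Q_{130}$ contains fewer than $125$ scatterers, except with probability $L^{-50}$. Then, for some $j<130$, the shell $Q_{j+1}\setminus Q_j$ contains none.

Apply Proposition \ref{two} with each of the sets $B=Q_{j+1}$. The sites of $Q_j$ are then shielded. For an index with an empty shell, $V^r=V_1+v\one_X$ with $X=S\cap\cK\cap Q_j$. Let $q$ be supported on $Q_0$. By \eqref{ins}, the function $u_q$ in $V^r$ equals $u_{q'}$ in $V_1$, where
\[
q'=q+T^X\big((\cG_1q)|_X\big).
\]
This vector is supported on fewer than $200$ shielded sites. It has $q'_x=q_x$ and $\|q'\|_2\lesssim\|q\|_2$. Proposition \ref{two}(a) and \eqref{M0} give \eqref{visible}. Proposition \ref{two}(c), with $q=\delta_a$, gives $N_a\lesssim1$.

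There are at most $CL^{41}$ choices of $r,Q_0,j,\nu$, so a union bound finishes the proof.
\end{proof}

\section{Reconstruction}\label{sec:alg}

Let $K=\kappa^{C_2}$, with $C_2$ chosen below. For $r=L,L-1,\dots,1$, perform the following steps. All fields refer to the hybrid medium built from the rows already decided.

\medskip
\noindent{\bf Step 1 (focusing).} For $a\in\cU$ and $\nu=1,2$, form the truncated time-reversed beam
\[
\phi_a^\nu=\one_{I_\nu}\,\overline{u_a}\,\min\{1,K/|u_a|\}.
\]

\noindent{\bf Step 2 (averaging).} Divide the shots into $\lceil C\log m\rceil$ blocks of nearly equal size. In each block, average
\[
Y_l\,\phi_a^1(d'_l)\,\phi_{a'}^2(d_l)/f(d'_l,d_l).
\]
Let $J(a,a')$ be the median of these averages, taken separately for the real and imaginary parts.

\medskip
\noindent{\bf Step 3 (voting).} For $x$ in row $r$, put $B_0=\{x\}$. Let $B_{j+1}$ consist of $B_j$ and all $y\in\cU$ at which one of $\cG(a,y)$, $\cG(\phi_a^1,y)$, $\cG(\phi_a^2,y)$, $a\in B_j$, exceeds $\theta$ in modulus. For $j=0,\dots,20$, choose $X_j\subset B_j$ with $|X_j|\le10$ to minimize
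\begin{equation}\label{fit}
\max_{a,a'\in B_j}\big|J(a,a')-\cG_{V^r+v\one_{X_j}}(\phi_a^1,\phi_{a'}^2)\big| .
\end{equation}
Declare $x$ occupied if it belongs to a majority of the $21$ sets $X_j$.

\medskip
The focusing is done in the computer. The shots are nonadaptive, and the same shots serve every row. The algorithm solves linear systems of order $m$ and searches over sets of at most ten sites. Its integrals have Lipschitz constants polynomial in $m$, and a quadrature error of $L^{-1}$ is absorbed in the terms $\cO(\theta)$. The number of operations is therefore polynomial.

\begin{proof}[Proof of Theorem \ref{thm1}]
By induction, it suffices to show that every row is decided correctly when the true $V^r$ is used. The beams then depend only on $S\cap\cK$, and their norms are $\cO(1)$. The implicit constants below do not depend on $C_2$.

\emph{Sampling error.} Let $V=v\one_S$, and condition on $S$. Apart from the contribution of $E$, each term in Step 2 has mean $\cG_V(\phi_a^1,\phi_{a'}^2)$. Its variance is $\cO(K^4L)$ by Lemma \ref{apriori}(c). By the inequalities of Chebyshev and Hoeffding, nine tenths of the block averages are within $\cO(K^2\sqrt{L/n})$ of the mean, except with probability $L^{-50}$. Also, in nine tenths of the blocks the average of $|E_l|$ is at most $C\|E\|_2/\sqrt n$. So for all $r,a,a'$,
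\begin{equation}\label{samp}
|J(a,a')-\cG_V(\phi_a^1,\phi_{a'}^2)|\lesssim\varepsilon:=K^2\,\frac{\sqrt L+\|E\|_2}{\sqrt n}.
\end{equation}

\emph{The true configuration fits.} Fix $x$ in row $r$ and condition on $S\cap\cK$. By \eqref{tame}, $|B_{21}|\le L^{1/2}$. Except with probability $L^{-22/5}$, this set contains at most ten scatterers. Then the shell $B_{j+1}\setminus B_j$ is free of scatterers for at least eleven indices $j\le20$. We show that each such index votes correctly.

Apply Proposition \ref{one} with $V_0=V^r$, $\cD=\cU$ and $B=B_{j+1}$, for each $j$. The probes $a,\phi_a^1,\phi_a^2$ with $a\in B_j$ are shielded. Between them, the Green functions of $V^r$ and $V_1=v\one_{S\setminus B_{j+1}}$ differ by $\cO(\theta)$. For an index with an empty shell, $V=V_1+v\one_X$ with $X=S\cap B_j$. Inserting $X$ in both media and using \eqref{ins} and \eqref{TX}, we get
\[
\cG_V(\phi_a^1,\phi_{a'}^2)=\cG_{V^r+v\one_X}(\phi_a^1,\phi_{a'}^2)+\cO(\theta),\qquad a,a'\in B_j .
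\]
So the misfit \eqref{fit} is $\cO(\theta+\varepsilon)$ for $X$, and therefore also for $X_j$.

\emph{Two fitting configurations agree at $x$.} Suppose that $x$ belongs to exactly one of $X$ and $X_j$. On $Q=X\cup X_j$ let $D=T^X-T^{X_j}$, where both matrices are computed in $V^r$ and extended by zero. Before extension, their inverses have norm $\cO(1)$. Hence \eqref{TX} gives
\begin{equation}\label{gap}
|D_{xx}|\gtrsim1,\qquad\|D\|\lesssim1 .
\end{equation}
Let $\mathsf H_\nu$ be the Gram matrix with entries $\int_{I_\nu}\overline{u_a}u_z\,d\sigma$, $a,z\in Q$. For $K^2\le1/\theta$,
\[
\int_{|u_a|>K}|u_a|^2d\sigma\le2N_a/K^2 ,
\]
so $\cG(\phi_a^\nu,z)=\mathsf H_\nu(a,z)+\cO(1/K)$. The two fits, \eqref{ins} and \eqref{visible} now give
\[
\|\mathsf H_1D\mathsf H_2^{T}\|\le\delta,\qquad\mathsf H_\nu+\delta I\succeq\lambda\,\mathsf e\mathsf e^* ,
\]
where $\mathsf e$ is the coordinate vector of $x$, $\lambda=\kappa^{-C}$ and $\delta=\kappa^C(\theta+\varepsilon+1/K)$. Assume $\delta\le1$ and put $\beta_\nu=(\mathsf H_\nu+\sqrt\delta I)^{-1}\mathsf e$. The second inequality implies $\sqrt\delta\,\|\beta_\nu\|_2^2\le\mathsf e^*\beta_\nu\le1/\lambda$. Thus $\|\beta_\nu\|_2\lesssim\delta^{-1/4}$ and $\|\mathsf H_\nu\beta_\nu-\mathsf e\|_2\lesssim\delta^{1/4}$. It follows that
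\[
|D_{xx}|\le\big|\beta_1^*\mathsf H_1D\mathsf H_2^T\overline{\beta_2}\big|+\cO(\delta^{1/4})\lesssim\delta^{1/4}.
\]
Choose first $C_2$ large, then the constant $C$ of the theorem large, and then $c$ small. This makes $\delta$ smaller than any prescribed power of $1/\kappa$, which contradicts \eqref{gap}.

Summed over the $m$ sites, the failure probabilities are at most $CL^{-12/5}\le1/m$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The amplitude is
\[
A^{(z)}(d',d)=e_{d'}^T(z-g|_{S\times S})^{-1}e_d,\qquad z=1/t+i .
\]
The matrix $\im g|_{S\times S}$ is positive definite, by the linear independence noted in Lemma \ref{initial}. So $A^{(z)}$ is bounded and analytic for $\im z\le0$. By Poisson's formula, its average over $z=\alpha+b^{-2}\zeta_l$ is $A^{(\alpha-ib^{-2})}$, as in Lloyd's model \cite{Llo}. By the optical theorem,
\[
\mathbb E_\zeta\int|A^{(z)}(d',d)|^2d\sigma(d')=\mathbb E_\zeta\im A^{(z)}(-d,d)=\im A^{(\alpha-ib^{-2})}(-d,d)\lesssim L .
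\]
Hence the terms in Step 2 have the mean and the variance bound of the model with $\eta=b^{-2}$. The data enter the proof only through \eqref{samp}. That model has thickness between $b/2$ and $2b$, so we may take $\kappa=(b\log m)^2$.
\end{proof}

\begin{remark}
Theorem \ref{thm1} remains valid if the true values of $1/t$ vary among the scatterers by at most $\kappa^{-C}$, in any way that is independent of the shots. By \eqref{energy} and \eqref{res}, variations of size $\epsilon\le\eta/2$ change the mean in \eqref{samp} by $\cO(\epsilon)$ and preserve the variance bound.
\end{remark}

\section{The depth limit}\label{sec:low}

\begin{proof}[Proof of Theorem \ref{thm2}]
Take $\cD=\cL$, $B=\emptyset$ and $I=\mathbb S$ in Proposition \ref{two}. Put $k=c_1\mu\sqrt\eta$ and $h_0=\sum_{j=1}^4e^{-k\ell_j}$, where the $\ell_j$ are the signed distances to the four sides of the square. For small $c_1$, \eqref{kernel} gives
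\[
\sum_{y\in\mathbb Z^2}P(y)\cosh(ky_1)\le1-\eta/4 .
\]
Also $H\le e^{-\mu\min_j\ell_j}\le h_0$. Hence $h=4h_0/\eta$ satisfies $h\ge H+P_{\cL}h$. Let $Z$ be the set of sites at distance at least $L/4$ from the boundary. In the medium $v\one_S$, every normal site $z\in Z$ satisfies
\[
\|u_z\|^2\le\beta:=16\eta^{-1}e^{-c_1b\sqrt\eta/4}+\kappa^C\theta .
\]

Choose $z$ uniformly in $Z$. With probability $1-o(1)$ it is normal, so that $z\notin S$ and $|t_z|\le2$. By \eqref{ins}, adding a scatterer at $z$ then changes $A$ by $t_zu_z(d')u_z(d)$. The Kullback--Leibler divergence between the data for $S$ and for $S\cup\{z\}$ is therefore at most $Cn\beta^2/L$.

The law of $S\cup\{z\}$ has density $|S\cap Z|/(p|Z|)$ relative to the law of $S$. So the two laws are within $Cs^{-1/2}$ in total variation. An estimator with success probability $3/4$ must thus identify each of $S$ and $S\cup\{z\}$ with probability at least $3/4-o(1)$. The two data distributions must then be at least $1/2-o(1)$ apart in total variation, on average. Pinsker's inequality gives $n\ge cL/\beta^2$. Since $L$ is comparable to $s/b$, the theorem follows.
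\end{proof}

\section{Conclusion and discussion}\label{sec:con}

For random lattice targets of identical scatterers, single-frequency SISO measurements permit exact recovery in the diffusive regime. In the range \eqref{kap}, scattering costs only a power of the optical thickness. The exponential cost is governed by $b\sqrt\eta$, which is the thickness in units of the diffusive absorption length, and Theorem \ref{thm2} shows that no estimator removes it at the stated noise level.

The lattice and the known strength are essential to the proof. They allow each row to be rounded to its exact value before it is used for focusing. Continuously varying positions or strengths would need a separate argument against the growth of errors from row to row. The exponent $c$ produced by the proof is very small and $C$ is large, so we make no claim of practical efficiency.

We have not treated three dimensions, lossless scatterers without detuning, or the backscattering Scheme I of \cite{F2}. The last is a different problem, since backscattering data do not directly give the bilinear form estimated in Step 2.

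\end{document}
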